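# Batch-invariant treatment effects under lack of positivity: a uniqueness theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

When the propensity score $e(X)$ approaches 0 or 1, the usual causal estimands are often replaced by trimmed, truncated or overlap-weighted ones. We ask which replacements are *batch invariant*, that is, unchanged by adjustment for a variable that is independent of the covariates and the outcome given treatment. An example is the label of sampling waves that differ only in their allocation ratio.

We consider all functionals, linear or not, of the joint law of $e(X)$ and the conditional effect $\tau(X)$, with bounded outcomes and effects and no smoothness assumption. We prove that such a functional is batch invariant, and root-$N$ estimable under every known law of covariates and treatment, if and only if, at each treatment prevalence, it is a Lipschitz function of the single number
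$$E\big[\sqrt{e(X)\{1-e(X)\}}\,\tau(X)\big]\Big/E\big[\sqrt{e(X)\{1-e(X)\}}\big].$$

We then classify the invariant nonnegative propensity score weighting rules and find their worst-case minimax rates when that law is known. An invariant root-$N$ rule that leaves the treated group intact retains at least half of the mean imbalance of normal covariates with a common covariance. With three or more groups, no invariant common target population gives the root-$N$ rate for all groups. Finally, under a logistic propensity score model, Wald inference on the effect above needs only moment conditions.

## 1 Introduction

Propensity score (PS) weighting compares treated and control participants after moving both groups to a common covariate distribution. It relies on positivity: at each covariate value, both treatments must be possible [1]. When the PS $e(X)$ can come arbitrarily close to 0 or 1, the average treatment effect (ATE) and the effect on the treated (ATT) need not be estimable at the root-$N$ rate [2].

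The common response is to change the estimand. One can trim extreme scores [3], trim smoothly [4], cap the weights, or tilt the population by a function of the PS. Overlap weights use the tilt $e(1-e)$ and target the effect on the overlap population (ATO) [5]. Matching, entropy and beta weights are further options [6]. These proposals are usually compared by their variances.

For the ATT, Liu, Li, Zhou and Matsouaka [7] pointed out that the freedom to choose a threshold invites selective reporting. They defined a class of weighted effects on the treated (WATT), which tilt the controls and leave the treated group intact, and recommended its threshold-free overlap version (OWATT). Two difficulties remain. First, a WATT is generally not an average of causal effects: in their second simulation design every individual effect is 20, while the OWATT is 16.871. Second, removing the threshold does not remove the analyst's influence on the estimand. Okubo [8] showed that non-affine tilts, including the overlap tilt, can change value when one adjusts for a variable that predicts only treatment. Affine tilts do not change, but they give the conventional estimands that require positivity.

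Is there any estimand that needs no positivity margin and is unaffected by irrelevant adjustment? We use a weak version of the latter property. Suppose that the same treated population and the same control population are sampled in several batches, with different allocation ratios. We ask only that adjusting for the batch label leave the estimand unchanged.

In this paper we show that the question has essentially one answer. Among all functionals of the joint law of the PS and the conditional effect, batch invariance and root-$N$ estimability (as defined in Section 2) leave only functions of the average effect under the tilt $\sqrt{e(1-e)}$. The functional is not assumed to be a weighted average, or even linear or monotone. We also classify the invariant nonnegative weighting rules, which shows how much any invariant WATT can achieve.

The square-root tilt is not new. It belongs to the beta families of Zhao [9] and of Matsouaka and Zhou [6]. Orihara, Komukai and Li [10] note that inverse scores disappear from the variance under the tilt $\{e(1-e)\}^\beta$ once $\beta\ge1/2$. Wang [11] obtains it as the target of two-sided entropy calibration. To our knowledge, its uniqueness has not been shown before.

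Related invariance arguments exist in other fields. One singles out geometric-mean weights for price indices [12]. Our mixture representation, Theorem 2(a), is a counterpart of the characterization of random coefficients logit by Sandomirskiy, Sung, Tamuz and Wincelberg [13], and of de Finetti theorems for exponential families [14]. Those two results concern probability weights. Theorem 1 has no such structure to use, and takes its regularity from statistical estimability.

Section 2 gives the definitions. Section 3 states the results and discusses inference. Section 4 works through an example, and Section 5 discusses limitations. The proofs are in Appendix A.

## 2 Definitions and Notations

### 2.1 Effect estimands

We observe $N$ independent copies of $(X,Z,Y)$, where $X$ is a covariate vector of any finite dimension, $Z\in\{0,1\}$ is the treatment and $Y$ is the outcome. Write
$$p=P(Z=1),\quad e(x)=P(Z=1\mid X=x),\quad m_z(x)=E(Y\mid X=x,Z=z),\quad \tau=m_1-m_0 .$$
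Under consistency and unconfoundedness, $\tau(x)$ is the conditional average treatment effect.

A *design* $D$ is a law of $(X,Z)$ with $0<e(X)<1$ almost surely. No margin is assumed. A *study* $P$ is a design together with a conditional law of $Y$ such that $|Y|\le2$ and $|\tau(X)|\le1$. The regressions $m_z$ are otherwise arbitrary measurable functions.

An *effect estimand* is a real-valued map $T$ on studies that depends only on the joint law of $(e(X),\tau(X))$. This covers weighted average effects whose tilt is a function of the PS, including signed tilts and thresholds chosen from the PS distribution. It also covers nonlinear summaries such as weighted quantiles of $\tau(X)$.

Let $P_X$ be the law of $X$. For $\lambda\in[0,1]$, define the *geometric population* and its average effect by
$$P_\lambda(dx)=\frac{e(x)^\lambda\{1-e(x)\}^{1-\lambda}}{E[e(X)^\lambda\{1-e(X)\}^{1-\lambda}]}\,P_X(dx),\qquad \tau_\lambda=\int\tau\,dP_\lambda .$$
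Thus $P_1$ and $P_0$ are the covariate laws of the treated and the controls, $\tau_1$ is the ATT, and $\tau_0$ is the effect on the controls (ATC). Since $P_{1/2}$ is proportional to $\sqrt{dP_0\,dP_1}$, we call $\tau_{1/2}$ the *Hellinger effect*.

### 2.2 Batch invariance and root-$N$ estimability

A *batch* is a pair $Q=(Q_0,Q_1)$ of mutually absolutely continuous laws on a Euclidean space. Given a study $P$, draw $W$ from $Q_Z$, independently of $(X,Y)$ given $Z$. Let $P\otimes Q$ be the resulting study with covariates $(X,W)$, and define $D\otimes Q$ likewise. We consider two requirements.

1. *Batch invariance:* $T(P\otimes Q)=T(P)$ for all $P$ and $Q$.
2. *Root-$N$ estimability at $D$:* there are constants $K,N_0$ and estimators $\widehat T_N$, all allowed to depend on $D$, such that
$$P^N\big\{|\widehat T_N-T(P)|>K/\sqrt N\big\}\le 1/4$$
for every $N\ge N_0$ and every study $P$ with design $D$.

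**Remarks.** Every level of $W$ contains the same treated population and the same control population. Only their proportions differ. Adjusting for $W$ adds a function of $W$ to the logit of the PS and leaves $m_0$ and $m_1$ unchanged. Requirement 1 is therefore weaker than invariance over all valid adjustment sets.

Requirement 2 gives the analyst the true PS and the covariate distribution. An estimand that fails it cannot be rescued by a better PS model. The ATT satisfies Requirement 1 but fails Requirement 2 at some designs. The ATO satisfies Requirement 2 at every design but fails Requirement 1.

## 3 Batch-Invariant Treatment Effects

### 3.1 Uniqueness of the Hellinger effect

**Theorem 1.** *Let $T$ be an effect estimand.*

*(a) $T$ is batch invariant and root-$N$ estimable at every design if and only if, for each $p\in(0,1)$, there is a Lipschitz function $\phi_p:[-1,1]\to\mathbb R$ such that*
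$$T(P)=\phi_p\{\tau_{1/2}(P)\}$$
*for every study with $P(Z=1)=p$. If such a $T$ equals $t$ in every completely randomized study with constant effect $t$, then $T=\tau_{1/2}$.*

*(b) The same holds if we admit only designs with bounded $\operatorname{logit}e(X)$ and batches with bounded $\log(dQ_1/dQ_0)$, and require that $K$ depend only on $p$ and on a positive lower bound for $E[e(X)\{1-e(X)\}]$.*

*Proof.* See Appendix A.2.

We make three remarks.

1. The heuristic is as follows. View the weight of a participant, relative to $P_{1/2}$, as a function of the log-odds $s$. Estimability requires this function to be bounded, while invariance favors exponentials in $s$. Bounded exponentials are pure oscillations, and a batch with three levels can cancel any given nonzero frequency. Only the constant survives.

2. Part (b) shows that uniqueness does not rest on exotic designs. It holds within strict positivity, provided that the error bound does not depend on the positivity margin.

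3. The rate cannot be relaxed by a logarithm. The estimand $\tau_{1/2}+\operatorname{cov}_{P_{1/2}}\{\tau(X),\operatorname{logit}e(X)\}$ is batch invariant. Its weighting estimator, restricted to $|\operatorname{logit}e(X)|\le\log N$, has bias and standard deviation $O(N^{-1/2}\log N)$. This example has signed weights. With nonnegative weights, Theorem 2 shows that every other invariant average effect loses a power of $N$ in the worst case.

### 3.2 Invariant weighting and the intact treated group

A WATT depends on $m_0$ as well as on $\tau$, so it is not an effect estimand. To cover it, we study the choice of target population directly. We also allow $J+1\ge2$ groups, as in comparisons of several racial or ethnic groups.

Let $Z\in\{0,\dots,J\}$ have fixed positive probabilities $\mathbf p=(p_0,\dots,p_J)$. Let $\mathbf e=(e_0,\dots,e_J)$, where $e_z(X)=P(Z=z\mid X)>0$ almost surely. A batch now consists of $J+1$ mutually absolutely continuous laws. For $\boldsymbol\lambda$ in the probability simplex, let $P_{\boldsymbol\lambda}$ be the law proportional to $\prod_ze_z^{\lambda_z}\,P_X$.

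A *weighting rule* assigns to each design with group probabilities $\mathbf p$ a probability law $\Pi_D=g_D(\mathbf e)\,P_X$. Here $g_D\ge0$ may depend on $D$ through the law of $\mathbf e(X)$. The rule is *batch invariant* if the $X$-marginal of $\Pi_{D\otimes Q}$ always equals $\Pi_D$.

Put $\theta_z=\int m_z\,d\Pi_D$. Fix $0<c\le\min_zp_z/2$ and define
$$R_z(N)=\sup_D\ \inf_{\widehat\theta}\ \sup_P\ E_P|\widehat\theta-\theta_z| .$$
The outer supremum is over designs with $E\{\min_ke_k(X)\}\ge c$, which asks only that some overlap exist. The inner supremum is over outcome laws with $|Y|\le2$.

**Theorem 2.** *(a) A weighting rule is batch invariant if and only if there is a probability measure $\Lambda$ on the simplex such that, for every $D$,*
$$\Pi_D=\int P_{\boldsymbol\lambda}\,\Lambda(d\boldsymbol\lambda).$$

*(b) For such a rule, with constants depending only on $\mathbf p$ and $c$,*
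$$R_z(N)\asymp\int N^{-\min(\lambda_z,\,1/2)}\,\Lambda(d\boldsymbol\lambda).$$

*Proof.* See Appendix A.3.

Hence $R_z(N)=O(N^{-1/2})$ exactly when $\lambda_z\ge1/2$ for $\Lambda$-almost every $\boldsymbol\lambda$. At the root-$N$ rate, an invariant rule can move each group at most halfway toward the others. This has two consequences.

1. *The intact treated group.* With two groups, a WATT with tilting function $h$ is $E(Y\mid Z=1)-\theta_0$ for the rule $g_D\propto e\,h(e)$. It is batch invariant for all outcomes exactly when this rule is. Suppose that it is, and that $R_0(N)=O(N^{-1/2})$. If $X\mid Z=z\sim\mathrm N(a_z,\Sigma)$, then $P_\lambda=\mathrm N(a_0+\lambda(a_1-a_0),\Sigma)$. The weighted controls therefore have mean $a_0+\bar\lambda(a_1-a_0)$, where $\bar\lambda=\int\lambda_1\,d\Lambda\le1/2$. At least half of the mean imbalance remains, however good the overlap. For linear $m_0$, so does at least half of the confounding bias.

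2. *Three or more groups.* Some coordinate of $\boldsymbol\lambda$ is at most $1/(J+1)$. Summing (b) over $z$ gives $\max_zR_z(N)\gtrsim N^{-1/(J+1)}$ for every invariant rule. The geometric mean of the $J+1$ scores attains this rate. An invariant common target with the root-$N$ rate thus exists only for two groups.

### 3.3 Trimming, truncation and overlap weights

Return to two groups. Let $g$ be a function on $(0,1)$, not almost everywhere zero, with
$$0\le g(e)\le C\,e(1-e)(1+|\operatorname{logit}e|). \tag{1}$$
This covers two-sided trimming and the overlap, matching and entropy tilts. It also covers the control targets $g(e)=e\,h(e)$ of the OWATT, standard ATT trimming and ATT truncation. Let $\Pi^g_{D,Q}$ be the $X$-marginal of the population of $D\otimes Q$ tilted by $g\{e(X,W)\}$.

**Theorem 3.** *Fix a design $D$ and a function $g$ satisfying (1).*

*(a) If $Q_z=\mathrm N(zr,1)$ and $r\to\infty$, then $\Pi^g_{D,Q}\to P_{1/2}$ in total variation.*

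*(b) For each $\lambda\in(0,1)$ there is a sequence of batches, not depending on $D$ or $g$, along which $\Pi^g_{D,Q}\to P_\lambda$ in total variation.*

*Proof.* See Appendix A.4.

By (b), a batch label alone can bring the ATO arbitrarily close to the ATT or to the ATC. It can bring the OWATT arbitrarily close to the ATT or to the unadjusted difference in means. By (a), all these tilts approach the Hellinger population when overlap is eroded by a normal variable that predicts only treatment.

### 3.4 Inference

In practice the PS is estimated. Let $V$ be a fixed-dimensional vector of functions of $X$ that includes an intercept. Define
$$w_i(\beta)=\exp\{-(2Z_i-1)V_i'\beta/2\},\qquad \widehat\beta\in\arg\min_\beta\sum_iw_i(\beta),\qquad \widehat w_i=w_i(\widehat\beta).$$
Let $\widehat\theta_z$ be the $\widehat w$-weighted mean outcome in group $z$, and let $\widehat\tau=\widehat\theta_1-\widehat\theta_0$. The first-order condition balances $V$ exactly between the groups.

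This estimator belongs to Zhao's family [9], and Wang [11] gives its sandwich variance. We verify that the resulting interval needs no positivity margin.

**Proposition 4.** *Suppose that $\operatorname{logit}e(X)=V'\beta^*$, that $E(VV')$ is finite and nonsingular, and that $E(Y^2\mid X,Z)$ is bounded. Put $w=w(\beta^*)$, $\rho=E\sqrt{e(X)\{1-e(X)\}}$ and $\theta_z=\int m_z\,dP_{1/2}$. Let $R=Y-\theta_Z-\gamma'V$, where $\gamma$ solves $E(wVR)=0$. Then*
$$\sqrt N(\widehat\tau-\tau_{1/2})\to_d\mathrm N(0,\sigma^2),\qquad \sigma^2=E(w^2R^2)/\rho^2<\infty .$$
*The sample analogue of $\sigma^2$, with $\widehat\rho=\sum_i\widehat w_i/(2N)$, is consistent.*

*Proof.* See Appendix A.5.

The weights are $\sqrt{(1-e)/e}$ for the treated and $\sqrt{e/(1-e)}$ for the controls. They can be unbounded, but $E(w^2\mid X)=1$.

## 4 Illustration

Take $p=1/2$ and a binary $X$ with $P_1(X=1)=0.8$ and $P_0(X=1)=0.2$. Let $m_0(x)=x$ and $\tau(x)=2x-1$. Participants are recruited in two waves. Under scheme A, the second wave holds 90% of the treated and 1% of the controls. Under scheme B these percentages are exchanged. The law of $(X,Z,Y)$ is the same under both schemes.

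The table gives population values computed from the definitions.

| Adjustment | ATT | ATC | ATO | OWATT | $\tau_{1/2}$ |
|---|---|---|---|---|---|
| $X$ only | 0.600 | −0.600 | 0 | 0.600 | 0 |
| $X$ and wave, scheme A | 0.600 | −0.600 | 0.369 | 0.698 | 0 |
| $X$ and wave, scheme B | 0.600 | −0.600 | −0.369 | 1.077 | 0 |

Once the wave enters the PS, the recruitment schedule determines the sign of the ATO. Under scheme B, the OWATT exceeds every conditional effect.

## 5 Discussion

Within the class of effect estimands, batch invariance and root-$N$ estimability without a positivity margin determine the target up to a transformation. They also explain the difficulty of keeping the treated group intact: under invariant nonnegative weighting, the two groups can meet at the root-$N$ rate only if both move.

Invariance has a cost in precision. In the setting of Proposition 4, take a constant effect, $m_0$ linear in $V$, and unit residual variance. Then $\sigma^2=1/\rho^2$, whereas overlap weights have asymptotic variance $1/E[e(X)\{1-e(X)\}]$ [5]. The ratio is one plus the squared coefficient of variation of $\sqrt{e(X)\{1-e(X)\}}$, which can be large when most participants have extreme scores. An investigator whose question concerns the observed allocation process may reasonably decline Requirement 1. One who needs the ATT itself may accept a slower rate [15].

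The results have further limits. Theorem 1 concerns functionals of $(e(X),\tau(X))$. It does not cover risk ratios, targets defined through named covariates, or models that allow the outcome regression to be extrapolated. Theorems 1 and 2 treat the design as known. This strengthens their negative conclusions, but we have shown attainability with an estimated PS only for $\tau_{1/2}$ under a correct logistic model.

## A Appendix: Technical Proofs

### A.1 Equivalent formulas and a lemma

**Coordinates.** Fix $p$ and define
$$S=\operatorname{logit}e(X)-\operatorname{logit}p=\log\frac{dP_1}{dP_0}(X),\qquad H=\exp(S/2)\,P_0 .$$
The finite measure $H$ is proportional to $P_{1/2}$. Let $\nu$ and $\mu$ be the images under $S$ of $H$ and $\tau H$. Since $dH/dP_X$ is a function of $S$,
$$\frac{d\mu}{d\nu}(s)=E\{\tau(X)\mid S=s\},\qquad \tau_{1/2}=\frac{\mu(\mathbb R)}{\nu(\mathbb R)} .$$
The law of $S$ given $Z=z$ is $\exp\{(z-\tfrac12)s\}\nu(ds)$. Hence $\nu$ belongs to
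$$\mathcal M=\Big\{\nu\ge0:\ \int\exp(s/2)\,\nu(ds)=\int\exp(-s/2)\,\nu(ds)=1\Big\}.$$
This set contains $\delta_0$ and is closed under convolution. Its members have mass at most 1.

A batch defines some $\omega\in\mathcal M$ in the same way. Every $\omega\in\mathcal M$ arises, from $Q_z(dt)=\exp\{(z-\tfrac12)t\}\omega(dt)$. Log-likelihood ratios add, so $P\otimes Q$ has coordinates $(\nu*\omega,\mu*\omega)$.

**Testing bounds.** Two laws on $\{-2,2\}$ with means $m,m'\in[-1,1]$ satisfy
$$\mathrm{KL}\le\chi^2\le(m-m')^2/3. \tag{2}$$
We combine this with Pinsker's inequality, $\mathrm{TV}^2\le\mathrm{KL}/2$.

Suppose Requirement 2 holds at $D$. Take two mixtures of $N$-sample laws of studies with design $D$, with $T=a$ throughout the first and $T=a'$ throughout the second. Then
$$N\ge N_0\ \text{ and }\ \mathrm{TV}<1/2\quad\Longrightarrow\quad|a-a'|\le2K/\sqrt N. \tag{3}$$
Otherwise the events $|\widehat T_N-a|\le K/\sqrt N$ and $|\widehat T_N-a'|\le K/\sqrt N$ would be disjoint, and the total variation would be at least $3/4-1/4$.

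**The key lemma.** Let $\mathcal H$ be the space of real functions $B$ with $\|B\|^2=\int(1+s^2)|B(s)|^2ds<\infty$. These functions are integrable.

**Lemma A.** *Let $\Gamma$ be a seminorm on a dense subspace of $\mathcal H$. Suppose that for each finitely supported $\omega\in\mathcal M$ there is $C_\omega<\infty$ with*
$$\Gamma(B)\le C_\omega\|B*\omega\|\quad\text{for all }B\text{ in the subspace}. \tag{4}$$
*Then $\Gamma(B)=0$ whenever $\int B=0$.*

*Proof.* By (4) with $\omega=\delta_0$, $\Gamma$ extends continuously to $\mathcal H$. Translations are continuous on $\mathcal H$, so (4) extends too.

The Fourier transform maps the complexification of $\mathcal H$ isomorphically onto the Sobolev space $H^1(\mathbb R)$. For $f=\widehat B$ put $G(f)=\Gamma(\operatorname{Re}B)+\Gamma(\operatorname{Im}B)$. This is a continuous seminorm over the real scalars, and $G(f)\le C'_\omega\|f\widehat\omega\|_{H^1}$.

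For $\xi\ne0$, let $a=\pi/|\xi|$ and
$$\omega_\xi=\frac{\delta_{-a}+2\delta_0+\delta_a}{2+2\cosh(a/2)}\in\mathcal M .$$
Its transform is proportional to $1+\cos(au)$, which has a double zero at $u=\xi$.

Let $\Delta_{x,\eta}(u)=(1-|u-x|/\eta)_+$, with $\eta\le1$, be a hat function whose support contains $\xi$. On that support, $\widehat\omega_\xi=O(\eta^2)$, $\widehat\omega_\xi'=O(\eta)$ and $|\Delta_{x,\eta}'|\le1/\eta$. So the product $\Delta_{x,\eta}\widehat\omega_\xi$ and its derivative are $O(\eta)$ on an interval of length $2\eta$. For $\zeta\in\{1,i\}$ this gives
$$G(\zeta\Delta_{x,\eta})\le C_\xi\,\eta^{3/2}, \tag{5}$$
where $C_\xi$ depends only on $\xi$.

We have no control of $C_\xi$ as $\xi$ varies, so we use bisection, as in Goursat's proof of Cauchy's theorem. The identity
$$\Delta_{x,\eta}=\tfrac12\Delta_{x-\eta/2,\,\eta/2}+\Delta_{x,\,\eta/2}+\tfrac12\Delta_{x+\eta/2,\,\eta/2}$$
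shows that one of the three smaller hats, multiplied by $\zeta$, has $G$-value at least $G(\zeta\Delta_{x,\eta})/2$. Its support lies within that of $\Delta_{x,\eta}$.

Start from a hat whose support excludes 0, and iterate. The nested supports shrink to a point $\xi\ne0$. Applying (5) at this point to the $k$th hat gives
$$2^{-k}G(\zeta\Delta_{x,\eta})\le C_\xi(2^{-k}\eta)^{3/2}\quad\text{for all }k.$$
Hence $G(\zeta\Delta_{x,\eta})=0$.

Any $f\in H^1$ with $f(0)=0$ is an $H^1$ limit of smooth functions with compact support in $\mathbb R\setminus\{0\}$. Each of these is the $H^1$ limit of its piecewise linear interpolants on fine grids. The interpolants are real linear combinations of the functions $\zeta\Delta_{x,\eta}$ just considered. So $G(f)=0$. Since $\widehat B(0)=\int B$, the lemma follows. ∎

### A.2 Proof of Theorem 1

**Sufficiency.** Convolution with $\omega$ multiplies $\mu(\mathbb R)$ and $\nu(\mathbb R)$ by the same factor, so $\tau_{1/2}$ is batch invariant. A batch does not change $p$ either.

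Let $w=Z\sqrt{(1-e)/e}+(1-Z)\sqrt{e/(1-e)}$ and $\rho=E\sqrt{e(1-e)}$. Since $E(w^2\mid X)=1$, the estimator $(N\rho)^{-1}\sum_i(2Z_i-1)w_iY_i$ is unbiased for $\tau_{1/2}$ with variance at most $4/(N\rho^2)$. Clip it to $[-1,1]$, apply $\phi_p$, and use Chebyshev's inequality. As $\rho\ge E\{e(1-e)\}$, the resulting $K$ also meets the condition in (b).

**Necessity in (a).** Fix $p$. For $\nu\in\mathcal M$, let $D_\nu$ be the design with prevalence $p$ and covariate $(S,U)$, where $S\mid Z=z$ has law $\exp\{(z-\tfrac12)s\}\nu(ds)$ and $U$ is uniform on $(0,1)$, independent of $(S,Z)$.

For a measurable $t(s,u)\in[-1,1]$, let $P_{\nu,t}$ be the study with design $D_\nu$, outcome $Y\in\{-2,2\}$, and
$$(m_0,m_1)=(-t,0)\ \text{ if }s\ge0,\qquad (m_0,m_1)=(0,t)\ \text{ if }s<0 .$$
Its conditional effect is $t$, carried by the group that is under-represented at $s$. For $|\mu|\le\nu$, write $T(\nu,\mu)=T(P_{\nu,\,d\mu/d\nu})$.

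*Step 1: every study $P$ with coordinates $(\nu,\mu)$ has $T(P)=T(\nu,\mu)$.* We use a mixture over many small cells, in the spirit of Robins and Ritov [16]. Let $q(s,\cdot)$ be the conditional quantile function of $\tau(X)$ given $S=s$ under $P$. For an integer $L$ and $b\in[0,1]^L$, set
$$t_b(s,u)=q\big(s,\ (Lu+b_{\lceil Lu\rceil})\bmod1\big).$$
For each $b$, the second argument is uniform and independent of $S$. So $P_{\nu,t_b}$ and $P$ have the same law of $(e,\tau)$, and the same value of $T$.

Mix $P_{\nu,t_b}^N$ over uniform $b$. Condition on all covariates and treatments, and suppose the indices $\lceil LU_i\rceil$ are distinct. The outcomes are then independent, and their means are those of the effect $\int_0^1q(s,u)\,du=(d\mu/d\nu)(s)$. A law on $\{-2,2\}$ is determined by its mean.

The mixture is therefore within total variation $N^2/(2L)$ of $P_{\nu,\,d\mu/d\nu}^N$. Take $L>N^2$, apply (3), and let $N\to\infty$.

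By this step, batch invariance becomes
$$T(\nu*\omega,\mu*\omega)=T(\nu,\mu)\qquad(\omega\in\mathcal M). \tag{6}$$

*Step 2: a Lipschitz bound.* Let $K_\nu$ be the constant $K$ at $D_\nu$. We claim that
$$|T(\nu,\mu)-T(\nu,\mu')|\le3K_\nu\,d,\qquad d^2=\int\exp(-|s|/2)\Big\{\frac{d(\mu-\mu')}{d\nu}\Big\}^2\nu(ds). \tag{7}$$
A participant has $S\in ds$ and belongs to the group carrying the effect with probability at most $\exp(-|s|/2)\nu(ds)$. By (2), the two studies have $\mathrm{KL}\le d^2/3$.

For small $d>0$, take $N=\lfloor d^{-2}\rfloor\ge\max(N_0,d^{-2}/2)$. The $N$-sample laws have $\mathrm{TV}^2\le1/6$, so (3) gives (7). For general $d$, divide the segment from $\mu$ to $\mu'$ into short equal pieces and add the bounds.

*Step 3: a batch that weakens overlap.* Let
$$\kappa(s)=c_0\exp(-|s|/2)(1+s^2)^{-1}.$$
By symmetry, $c_0$ can be chosen so that $\kappa(s)\,ds\in\mathcal M$. From now on we identify measures with their Lebesgue densities when these exist. For every $\nu'\in\mathcal M$ there is $c_{\nu'}>0$ with
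$$c_{\nu'}\,\kappa(s)\le(\nu'*\kappa)(s)\le2c_0\exp(-|s|/2). \tag{8}$$
The lower bound follows from $\kappa(s-t)\ge\kappa(s)\exp(-|t|/2)/\{2(1+t^2)\}$. The upper bound follows from $\int\exp(|t|/2)\,\nu'(dt)\le2$.

Fix $(\nu,\mu)$. Put $v=\nu*\kappa$, and $\Phi(A)=T(v,A)$ for $|A|\le v$. By (6), $\Phi(A)=T(v*\omega,A*\omega)$ for every $\omega\in\mathcal M$. Apply (7) at $v*\omega$, and then (8) with $\nu'=\nu*\omega$. With $B=A-A'$, we obtain
$$|\Phi(A)-\Phi(A')|\le3K_{v*\omega}\Big\{\int\exp(-|s|/2)\frac{(B*\omega)^2}{v*\omega}\,ds\Big\}^{1/2}\le C_\omega\|B*\omega\|. \tag{9}$$

*Step 4: a seminorm.* Let
$$\mathcal B=\{B:|B|\le Cv\text{ for some }C\},\qquad \mathcal U=\{A:|A|\le rv\text{ for some }r<1\}.$$
By (8), $\mathcal B$ lies in $\mathcal H$ and contains all bounded functions of compact support, so it is dense. For $B\in\mathcal B$ define
$$\Gamma(B)=\sup\Big\{\frac{|\Phi(A+aB)-\Phi(A)|}{|a|}:\ a\ne0,\ A\in\mathcal U,\ A+aB\in\mathcal U\Big\}.$$
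This function is absolutely homogeneous, and it satisfies (4) by (9).

To check subadditivity, let $A$ and $A+a(B+B')$ lie in $\mathcal U$. The segment joining them is bounded in absolute value by $rv$ for a single $r<1$. For large $n$, the path that alternates $n$ steps $aB/n$ with $n$ steps $aB'/n$ therefore stays in $\mathcal U$. Along it, $\Phi$ changes by at most $|a|\{\Gamma(B)+\Gamma(B')\}$. So $\Gamma$ is a seminorm and Lemma A applies.

*Step 5: conclusion.* Let $\bar\tau=\mu(\mathbb R)/\nu(\mathbb R)$. The function $B_\infty=\mu*\kappa-\bar\tau v$ lies in $\mathcal B$ and integrates to zero, so $\Gamma(B_\infty)=0$. Thus $\Phi(r\mu*\kappa)=\Phi(r\bar\tau v)$ for $0<r<1$, and by (9) also for $r=1$. Using (6) twice,
$$T(\nu,\mu)=T(v,\mu*\kappa)=T(v,\bar\tau v)=T(\delta_0,\bar\tau\delta_0)=:\phi_p(\bar\tau).$$
The function $\phi_p$ is Lipschitz by (7). Its value at $t$ is the value of $T$ in a completely randomized study with constant effect $t$. This proves (a).

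**Necessity in (b).** Steps 1 and 2 apply unchanged to compactly supported $\nu$ and $\omega$. Let $\kappa_L=c_L\kappa1_{[-L,L]}\in\mathcal M$, where $c_L\downarrow1$. Define $\Gamma_L$ as in Step 4, with $v_L=\nu*\kappa_L$ in place of $v$. The first inequality of (9) still holds.

Fix a finitely supported $\omega$. On any given compact set, $v_L*\omega=c_L\,v*\omega$ for all large $L$. Along these designs $E\{e(1-e)\}$ is therefore bounded away from zero, so the constants $K$ are bounded. It follows that $\Gamma=\limsup_L\Gamma_L$ is a seminorm on the bounded functions of compact support, and that it satisfies (4).

Let $B_L=(\mu-\bar\tau\nu)*\kappa_L$. As in Step 5,
$$|T(\nu,\mu)-\phi_p(\bar\tau)|\le\Gamma_L(B_L)\quad\text{for every }L.$$
For $M>1$, put $a_M=\int_{-M}^MB_\infty$ and $B^{(M)}=B_\infty1_{[-M,M]}-a_M1_{[0,1]}$. This function integrates to zero, so $\Gamma_L(B^{(M)})\to0$ by Lemma A.

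For large $L$, the difference $B_L-B^{(M)}$ equals $(c_L-1)B_\infty+a_M1_{[0,1]}$ on $[-M,M]$. Elsewhere it is bounded in absolute value by $2v_L$. By (7),
$$\limsup_L\Gamma_L(B_L-B^{(M)})^2\le C\{a_M^2+\exp(-M/2)\},$$
with $C$ independent of $M$. The right side tends to zero as $M\to\infty$. Hence $T(\nu,\mu)=\phi_p(\bar\tau)$. ∎

### A.3 Proof of Theorem 2

**(a)** The geometric population of $D\otimes Q$ is the product of those of $D$ and $Q$. So every mixture is batch invariant.

For the converse, let $S=(S_1,\dots,S_J)$ with $S_k=\log(dP_k/dP_0)(X)$, where $P_k$ is the covariate law in group $k$. Let $F$ be the law of $S$ under $P_0$. Given $\mathbf p$, the vectors $S$ and $\mathbf e(X)$ determine each other, and $F$ determines the law of $\mathbf e(X)$.

The possible $F$ form the set $\mathcal F$ of probability laws on $\mathbb R^J$ with $\int\exp(s_k)\,dF=1$ for all $k$. Each $G\in\mathcal F$ also describes a batch, which turns $F$ into $F*G$. Writing $\Pi_D=k_F(S)P_0$, invariance says that
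$$k_F(s)=\int k_{F*G}(s+t)\,G(dt)\quad\text{for $F$-almost every }s. \tag{10}$$

We use the following fact. A Laplace transform of a nonnegative measure that is finite almost everywhere is finite and continuous everywhere, by convexity, and it determines the measure.

First let $F$ have a positive Lebesgue density. We adapt the classical representation of positive solutions of the heat equation [17]. The law $G_n=\mathrm N(-n\mathbf 1/2,\,nI)$ belongs to $\mathcal F$, and its density satisfies
$$g_n(y-s)=g_n(y)\exp\{s'(y/n+\mathbf 1/2)-|s|^2/(2n)\}.$$
Let $L_n$ be the image of $k_{F*G_n}(y)g_n(y)\,dy$ under $y\mapsto y/n+\mathbf 1/2$. By (10), almost everywhere,
$$k_F(s)\exp\{|s|^2/(2n)\}=\int\exp(s'u)\,L_n(du).$$
So $k_F$ has a continuous version, for which this identity holds for all $s$ and $n$.

For each $s$ the left side is bounded in $n$. The measures $L_n$ are therefore bounded and tight, and they integrate each exponential uniformly. A subsequential weak limit $L_F$ gives $k_F(s)=\int\exp(s'u)\,L_F(du)$.

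Now let $F\in\mathcal F$ be arbitrary. Put $G=G_1$ and $M_F(u)=\int\exp(s'u)\,F(ds)$. Both $G$ and $F*G$ have positive densities. Equation (10), with the roles of $F$ and $G$ exchanged, gives $L_G=M_F\,L_{F*G}$. In particular $M_F$ is finite almost everywhere under both $L_{F*G}$ and $L_G$. Equation (10) itself then gives
$$k_F(s)=\int\exp(s'u)M_G(u)\,L_{F*G}(du)=\int\frac{\exp(s'u)}{M_F(u)}\,\Lambda(du),\qquad\Lambda:=M_G\,L_G .$$
The measure $\Lambda$ does not depend on $F$, and it has mass $\int k_G\,dG=1$.

It remains to locate $\Lambda$. Take the law with density proportional to
$$(1+|s|)^{-J-1}\Big/\Big\{1+\sum_k\exp(s_k)\Big\},$$
and translate it so that it belongs to $\mathcal F$. Let $u$ lie outside the convex hull of 0 and the unit vectors. By separation, $u's-\max(0,s_1,\dots,s_J)\ge\epsilon|s|$ on an open cone, for some $\epsilon>0$. Hence $M_F(u)=\infty$ for this $F$.

So $\Lambda$ is concentrated on that convex hull. There, $\exp(u'S)P_0/M_F(u)=P_{\boldsymbol\lambda}$ with $\boldsymbol\lambda=(1-\sum_ku_k,\,u)$. This proves (a).

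**(b)** Let $M(\boldsymbol\lambda)=E\prod_ke_k^{\lambda_k}\in[c,1]$.

For the upper bound, put
$$\xi=1(Z=z)\,Ye_z^{-1}\prod_ke_k^{\lambda_k},\qquad r=\min(\lambda_z,1/2),\qquad q=1/(1-r)\in[1,2].$$
Then $E\xi=M(\boldsymbol\lambda)\int m_z\,dP_{\boldsymbol\lambda}$ and $E|\xi|^q\le2^qE\{e_z^{1+(r-1)q}\}=2^q$.

The von Bahr–Esseen inequality [18] states that $E|\sum_iU_i|^q\le2\sum_iE|U_i|^q$ for independent centered $U_i$ and $1\le q\le2$. It gives $E|\bar\xi-E\xi|\le8N^{-r}$ for the sample mean $\bar\xi$. Hence the estimator $\int\bar\xi\,M(\boldsymbol\lambda)^{-1}d\Lambda$ has risk at most $(8/c)\int N^{-r}d\Lambda$.

For the lower bound, let $a=\min_kp_k/2$ and take $X\in\{1,2\}$ with $P(X=1)=a$. Set $e_z(1)=1/(2N)$, and divide the remaining probability at $X=1$ equally among the other groups. For all $k$, set
$$e_k(2)=\frac{p_k-a\,e_k(1)}{1-a}\ge\frac a{1-a}.$$
This design has group probabilities $\mathbf p$ and $E\min_ke_k\ge a\ge c$. Moreover,
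$$\Pi_D(\{1\})\ge\frac a{2J}\int N^{-\lambda_z}\,d\Lambda .$$

Take $Y\in\{-2,2\}$ with all means zero. Compare this study with two alternatives that change only group $z$, namely $m_z(x)=1(x=1)$ and $m_z\equiv N^{-1/2}$. By (2), each alternative has $N$-sample total variation below $1/2$ from the null study. They change $\theta_z$ by $\Pi_D(\{1\})$ and by $N^{-1/2}$.

If two parameter values differ by $\Delta$, every estimator has risk at least $\Delta(1-\mathrm{TV})/2$ under one of them. Thus $R_z(N)\gtrsim N^{-1/2}+\int N^{-\lambda_z}d\Lambda$, which proves (b). ∎

### A.4 Proof of Theorem 3

Let $\psi(s)=g(e)/\sqrt{e(1-e)}$, evaluated at $\operatorname{logit}e=s+\operatorname{logit}p$. By (1), $\psi(s)\le C'(1+|s|)\exp(-|s|/2)$. For a batch with coordinate $\omega$, the law $\Pi^g_{D,Q}$ has $H$-density proportional to $\int\psi(S+t)\,\omega(dt)$.

In (a), $\omega$ is proportional to $\mathrm N(0,r^2)$. The density is then proportional to
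$$\int\psi(u)\exp\{-(u-S)^2/(2r^2)\}\,du,$$
which increases to the finite positive constant $\int\psi$. Since $H$ is finite, the convergence holds in $L^1(H)$.

In (b), for $a>0$ choose $b>0$ such that
$$\int_{-a}^b\exp\{(1-\lambda)t\}\,dt=\int_{-a}^b\exp(-\lambda t)\,dt .$$
Such a $b$ exists by the intermediate value theorem, and $b\to\infty$ as $a\to\infty$. A multiple of $\exp\{(\tfrac12-\lambda)t\}1_{[-a,b]}(t)\,dt$ then belongs to $\mathcal M$. For this batch the density is proportional to
$$\exp\{(\lambda-\tfrac12)S\}\int_{S-a}^{S+b}\psi(u)\exp\{(\tfrac12-\lambda)u\}\,du .$$
The integral is bounded by its value over $\mathbb R$, which is finite and positive, and converges to it. The measure $\exp\{(\lambda-\tfrac12)S\}H$ is a finite multiple of $P_\lambda$. Dominated convergence completes the proof. ∎

### A.5 Proof of Proposition 4

Write $\epsilon=2Z-1$. Direct calculation gives
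$$E(Zw\mid X)=E\{(1-Z)w\mid X\}=\sqrt{e(1-e)},\qquad E(w^2\mid X)=1 .$$
Hence $A=E(wVV')$ is finite and positive definite, and $\epsilon wV$ and $\epsilon wR$ are centered and square integrable. Also $\max_i|V_i|=o_p(\sqrt N)$, because $E|V|^2<\infty$.

For each fixed $u$, expanding the exponential gives
$$\sum_i\{w_i(\beta^*+u/\sqrt N)-w_i\}=-\frac{u'}{2\sqrt N}\sum_i\epsilon_iw_iV_i+\frac18u'Au+o_p(1).$$
Convex random functions with such a pointwise expansion, with a tight linear term and a positive definite quadratic term, have minimizers that are $O_p(1)$ [19]. So $\widehat\beta$ exists with probability tending to one, $\widehat u=\sqrt N(\widehat\beta-\beta^*)=O_p(1)$, and $\max_i|\widehat w_i/w_i-1|=o_p(1)$.

The first-order condition is $\sum_i\epsilon_i\widehat w_iV_i=0$. Since $V$ contains an intercept, each group has total weight $N\widehat\rho$, and
$$\widehat\tau-\tau_{1/2}=\frac1{N\widehat\rho}\sum_i\epsilon_i\widehat w_iR_i .$$
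A second expansion gives
$$\frac1{\sqrt N}\sum_i\epsilon_i\widehat w_iR_i=\frac1{\sqrt N}\sum_i\epsilon_iw_iR_i-\frac{\widehat u'}{2N}\sum_iw_iV_iR_i+o_p(1)\,\frac1N\sum_iw_i|V_i||R_i| .$$
By Cauchy–Schwarz, $E(w|V||R|)<\infty$. Since $E(wVR)=0$, the last two terms are $o_p(1)$. As $\widehat\rho\to_p\rho$, the central limit theorem gives the stated limit.

Finally, $wY$, $wVV'$, $wVY$, $w^2Y^2$ and $w^2|V|^2$ are integrable. The law of large numbers and $\max_i|\widehat w_i/w_i-1|=o_p(1)$ give consistency of the sample analogues of $\theta_z$, $\gamma$ and $E(w^2R^2)$. ∎
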